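# False plateaus and a variational bound for hidden Markov models of molecular kinetics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given unlimited data, a Markov state model of reversible dynamics never overestimates a relaxation timescale. Hidden Markov models (HMMs) are used to remove the remaining bias, and a timescale that is independent of the lag time $\tau$ is taken as a sign of success. Here we show that this sign can be false. For every $R>0$ we construct reversible systems with two metastable states, no transition region, and an arbitrarily large timescale separation $t_2/t_3$. With unlimited data, every two-state HMM of globally maximal likelihood asymptotically reports $(1+R)t_2$ throughout the window $t_3\ln^2(t_2/t_3)\le\tau\ll t_2$. One of the two states in these systems is extremely rare. We then bound the possible overestimation. Every irreducible $N$-state model obtained from reversible Baum–Welch updates with unlimited data has timescales $\tilde t_k\le32N^6\sigma^{-3}F\,(t_k+\tau)$. Here $F$ is the free energy of its rarest hidden state, in units of $k_BT$, and $\sigma>0$ measures the linear independence of its output distributions. For $N=2$ and $\sigma\to1$, maximum-likelihood models attain the factor $F$ up to a factor $\ln^3F$.

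---

The slow relaxation timescales of a molecule link its simulated dynamics to kinetic experiments. Markov state models (MSMs) estimate them by counting transitions between clusters of configurations [2]. Their systematic error has a known sign: for reversible dynamics, each estimated timescale is at most the true one [3,4]. This variational principle makes the slower of two estimates the better one.

Noé, Wu, Prinz and Plattner [1] proposed fitting a hidden Markov model (HMM) to the cluster trajectory instead. They proved that an idealized process with $m$ metastable states, whose fast eigenvalues vanish, is exactly an $m$-state HMM on any discretization. For systems near this ideal they argued that the fitted timescales are free of systematic bias, with an error that decays like $\exp(-\tau/t_{m+1})$. They chose the lag time by looking for a plateau of the fitted timescales.

However, an exact representation at the ideal point does not control the likelihood maximum near that point. Exponential error bounds were established for estimators that fit correlation functions at several lags [5], and finite-rank projected dynamics were later represented by observable operator models [6]. Neither result concerns the HMM likelihood. Misspecified HMM estimates are known to approach the minimizers of a relative entropy rate [8,9], but this does not locate their eigenvalues. The Baum–Welch guarantees of Ref. [10] assume a correctly specified model. Ref. [5] warns that an inadequate output model can bias an HMM, and Ref. [7] asks how likelihood-based and variational models are related. We know of no published analogue of the variational principle for HMM timescales.

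Here we determine how much of the variational principle survives. We first construct two-state systems that approach the ideal of Ref. [1] arbitrarily closely, yet whose optimal HMMs have a plateau at any prescribed multiple $1+R>1$ of the true timescale. The number of hidden states is correct, the output probabilities are unrestricted, and the optimum is global. We then prove a variational bound for all timescales and any number of hidden states. For a given number of states and a given separation of their outputs, it loses a factor proportional to the free energy of the rarest hidden state. A second family of examples shows that this factor is necessary, up to a power of its logarithm. All results concern the limit of infinite trajectory length.

## I. Timescales of projected dynamics and of fitted HMMs

Let $\{z_t\}$ be a stationary, ergodic, reversible Markov process with equilibrium distribution $\mu$, where the index counts steps of length $\tau$. We assume that its transfer operator $\mathcal P$ is positive semidefinite on $L^2(\mu)$, as it is for any reversible continuous-time process. Its min-max eigenvalues $1=\lambda_1\ge\lambda_2\ge\dots$ define the timescales $t_k=-\tau/\ln\lambda_k$. We observe only the cluster $s_t$ containing $z_t$, out of finitely many clusters.

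An HMM consists of an $N\times N$ transition matrix $\tilde{\mathbf T}$ and output probabilities $\chi_{iy}$. We write $\tilde\pi$, $\tilde\lambda_k$ and $\tilde t_k$ for its stationary distribution, decreasingly ordered eigenvalues, and timescales. Let $\mathbf M_y=\operatorname{diag}(\chi_{\cdot y})\tilde{\mathbf T}$, and let $\|\cdot\|$ denote the largest row sum. The log-likelihood per step is

$$
\mathcal L=\lim_{n\to\infty}\frac1n\,\mathbb E\ln\|\mathbf M_{s_1}\cdots\mathbf M_{s_n}\| . \tag{1}
$$

*Definition: A **maximum-likelihood HMM** is a global maximizer of (1) among all HMMs with $N$ states.*

Maximizers exist, and they almost surely contain all limit points of the finite-sample estimates (Appendix C.1).

The Baum–Welch algorithm need not find such a maximizer. Its iterates do, however, share a useful property: their parameters are averages over an assignment of frames to hidden states.

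*Definition: An HMM with irreducible $\tilde{\mathbf T}$ is a **counting model** if there is a process $\{h_t\}$, jointly stationary with $\{z_t\}$, such that*

$$
\begin{aligned}
\tilde\pi_i\chi_{iy}&=\mathbb P(h_0=i,\ s_0=y),\\
\tilde\pi_i\tilde T_{ij}&=\tfrac12\left[\mathbb P(h_0=i,h_1=j)+\mathbb P(h_0=j,h_1=i)\right].
\end{aligned}\tag{2}
$$

The process $h_t$ need not be Markovian and may depend on the entire trajectory. Almost surely, every irreducible long-trajectory limit of reversible Baum–Welch updates is a counting model, whatever the initialization or number of iterations (Appendix C.2).

## II. A false plateau

### A. Model system

Consider a ground state $G$, a short-lived state $X$ and a long-lived state $B$, with populations $1-\alpha-\beta$, $\alpha$ and $\beta$. The two wells are $\{G,X\}$ and $\{B\}$.

At rate $1/t_2$ the state is redrawn from $\mu$. At rate $1/t_3-1/t_2$ it is redrawn from $\mu$ conditioned on the current well. Denoting these two operations by $\Pi_1$ and $\Pi_2$, we have

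$$
\mathcal P=(1-\lambda)\Pi_1+(\lambda-\gamma)\Pi_2+\gamma\,\mathrm{Id},
\qquad \lambda=e^{-\tau/t_2},\quad\gamma=e^{-\tau/t_3}. \tag{3}
$$

There are three clusters $\mathsf g,\mathsf x,\mathsf b$. State $X$ is always seen as $\mathsf x$, and $B$ as $\mathsf b$. State $G$ is seen as $\mathsf g$, except that with independent probability $\theta$ it is seen as $\mathsf b$. Equivalently, $G$ consists of two instantly equilibrating substates in different clusters.

The slow eigenfunction is exactly constant on each well, and there is no transition region. The only departure from the ideal of Ref. [1] is that $\gamma\ne0$. For $\gamma=0$ the observations form a two-state HMM with timescale $t_2$.

### B. Fitted timescale and free energy

**Theorem 1.** *Fix $R>0$. For an integer $\ell$, choose*

$$
t_2/t_3=\ell,\qquad\theta=e^{-12\ell},\qquad\beta=\theta^{\ell+1/2},\qquad\alpha=R\beta/\ell .
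$$

*As $\ell\to\infty$, all maximum-likelihood two-state HMMs satisfy*

$$
1-\tilde\lambda_2=(1+o(1))\,\frac{1-e^{-\tau/t_2}}{1+R}, \tag{4}
$$

*uniformly for $t_3\ln^2\ell\le\tau\le t_2$. If in addition $\tau/t_2\to0$, then*

$$
\frac{\tilde t_2}{t_2}\to1+R,\qquad
\ln\frac{\beta}{\tilde\pi_2}=(1+o(1))\,\frac{R}{1+R}\,\frac{\tau}{t_3}, \tag{5}
$$

*where hidden state 2 is the rarer one.*

The proof is given in Appendix A. The plateau spans arbitrarily many decades of lag time. On it, the neglected eigenvalue is smaller than every power of $t_3/t_2$. Moreover, the population of $X$ is negligible even compared with that of $B$. Nevertheless, the timescale error stays fixed, and the free energy error grows in proportion to $\tau/t_3$.

The correct timescale remains present in the data. By (3), the autocovariance of the indicator of $\mathsf b$ at positive times is

$$
c(t)=A_2e^{-t/t_2}+A_3e^{-t/t_3},\qquad A_2=(1+o(1))\beta,\quad 0\le A_3\le\alpha\theta^2 .
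$$

Hence the two-lag estimator $\tau/\ln[c(\tau)/c(2\tau)]$ equals $(1+o(1))t_2$ throughout the window.

### C. Origin of the bias

The following description is the intuition behind the proof. A visit to $B$ stands out from the noise only when it produces more than $\ell$ consecutive symbols $\mathsf b$. Such visits begin with probability about $p=\beta(1-\lambda)\lambda^\ell$ per step. An HMM whose second state survives a step with probability $r$ must enter that state with probability about $pr^{-\ell}$. Most of its visits are thus inferred rather than seen.

The fast process produces pairs $\mathsf{xx}$ with probability about $q=\alpha\gamma$. Only the second hidden state can explain these pairs. But that state must seldom produce $\mathsf{xb}$, which is nearly absent from the data. Its probability of emitting $\mathsf x$ is therefore limited to about $r^\ell$, and each pair costs $\ell\ln(1/r)$ in log-likelihood.

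The total cost per step is asymptotically $pJ(r)$, where

$$
\begin{aligned}
J(r)&=K(r)+\frac{R}{1-\lambda}\ln\frac1r,\\
K(r)&=\ln\frac{1-\lambda}{1-r}+\frac{\lambda}{1-\lambda}\ln\frac\lambda r .
\end{aligned}\tag{6}
$$

The term $K$ is the relative entropy between two geometric lifetime distributions and favors $r=\lambda$. The second term shifts the minimum to (4). Increasing the lag does not help, because $p$ and $q$ contain the same small factor $\lambda^\ell=\gamma$.

Unseen short visits are familiar from the missed-event problem for ion channels [12]. Their role in products of random $2\times2$ matrices goes back to Derrida and Hilhorst [13]. Here, a rare fast process biases the likelihood's correction for those visits.

## III. A variational bound

For an HMM define

$$
F=-\ln\min_i\tilde\pi_i,\qquad
\sigma=\min_{c\ne0}\frac{\|\sum_ic_i\boldsymbol\chi_i\|_1}{\|c\|_1}.
$$

Thus $\sigma=1$ for disjoint output distributions, and $\sigma=0$ for linearly dependent ones. Both quantities can be computed from the fitted model alone.

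**Theorem 2.** *For every process as in Sec. I and every discretization, an $N$-state counting model with $\sigma>0$ satisfies*

$$
1-\lambda_k\le32N^6\sigma^{-3}F\,(1-\tilde\lambda_k),\qquad k=2,\dots,N .
$$

*In particular, whenever $\tilde\lambda_k>0$,*

$$
\tilde t_k\le32N^6\sigma^{-3}F\,(t_k+\tau). \tag{7}
$$

The proof is given in Appendix B. It requires no spectral gap, no correct choice of $N$, and no optimality of the fit. It therefore also covers counts obtained after stationary smoothing of the state assignment, such as the filtering and coring studied in Ref. [16].

The factor $F$ has a simple origin. Conditioning on a hidden state of population $e^{-F}$ selects rare trajectory segments, and these may persist for about $F$ relaxation times. One might hope that likelihood maximization excludes such a selection. It does not.

**Theorem 3.** *There is a sequence of systems (3), with $\tau=t_2$ and $t_3/t_2\to0$, along which all maximum-likelihood two-state HMMs have $\sigma\to1$, $F\to\infty$, and eventually*

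$$
\tilde t_2\ge(t_2+\tau)\,\frac{F}{\ln^3F}.
$$

*For each of these systems, at least one maximum-likelihood HMM is a counting model.*

Consequently, $F$ in (7) cannot be replaced by $F^{1-\varepsilon}$ for any $\varepsilon>0$. This remains so if one allows a larger constant and considers only global optima with two nearly disjoint outputs.

## IV. Conclusions

The representation theorem of Ref. [1] does not extend to an error bound for maximum-likelihood timescales that is uniform over systems and discretizations. Timescale separation, negligible transition populations, the correct number of states and a flat implied timescale plot can all hold while the estimate is too slow by any prescribed factor. What remains of the variational principle is the bound (7), whose dependence on $F$ is nearly optimal.

The examples mark a limit on guarantees and do not describe a typical molecule. Their populations are far below those sampled in practice, and their timescale ratio is matched to the noise level. Theorem 2 shows that, for fixed $N$ and $\sigma$, diverging overestimation relative to $t_k+\tau$ requires a vanishing fitted population. We have not examined the additional validation test of Ref. [1], which compares predicted and measured MSM timescales. The best dependence on $N$ and $\sigma$ in (7), and the remaining logarithmic gap, are open.

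## Appendix A: Proof that the optimal two-state HMM is too slow

### A.1 General statement

Let the parameters of (3) depend on an integer $\ell\to\infty$. Put

$$
u=1-\lambda,\quad p=\beta u\lambda^\ell,\quad q=\alpha\gamma,\quad
R=\frac{u\ell q}{p},\quad v=\frac{u}{1+R},\quad\rho=1-v .
$$

**Proposition.** *Assume that*

- *(H1) $\ln(1/\theta)/\ln\ell\to\infty$ and $\theta^{\ell+2/3}\le p\le\theta^{\ell+1/3}$;*
- *(H2) $\lambda\ge1/3$ and $\sqrt\theta\le\gamma\le1/\ell$;*
- *(H3) $R\ge1/\ell$ and $v\ell/\ln\ell\to\infty$.*

*Then all maximum-likelihood two-state HMMs, suitably labeled, satisfy*

$$
\tilde T_{21}=(1+o(1))v,\qquad0<\tilde T_{12}=o(v),\qquad
\chi_{1\mathsf g}\to1,\qquad\chi_{2\mathsf b}\to1,
$$

$$
\ln\tilde\pi_2=\ln p+(1+o(1))\,\ell\ln(1/\rho).
$$

Throughout, $\ell$ is large and $C$ denotes an absolute constant. We write $A\preceq B$ if $A\le\ell^CB$, and $A\asymp B$ if this holds in both directions. Set $\delta=\theta^{1/4}$ and $\epsilon=\theta^{3\ell/4}$. The hypotheses give

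$$
\frac1\ell\le v\le u\le\frac23,\qquad
\frac1{\ell^2}\le\frac qp\le\frac1{v\ell}=o\!\left(\frac1{\ln\ell}\right),
$$

$$
\alpha\le p\theta^{-1/2},\qquad\alpha,\beta\le\epsilon,\qquad\epsilon^2\le p\theta^{\ell/3}.
$$

They also give $\ell^C\delta\ln(1/\theta)\to0$ for every $C$.

With $a=\mathcal P_{GX}=\alpha(1+O(\gamma))$, Eq. (3) yields

$$
\mathcal P_{GB}=\mathcal P_{XB}=u\beta,\quad
\mathcal P_{BB}=\lambda+u\beta,\quad
\mathcal P_{BX}=u\alpha,\quad
\mathcal P_{XX}=\gamma+a .
$$

From any state, the next symbol is $\mathsf g$ with probability at least $1/(2\ell)$.

Finally, $J$ in (6) is minimized at $\rho$. For $y=(1-r)/v$,

$$
J(r)-J(\rho)=-\ln y+\frac\rho v\ln\frac\rho r\ \ge\ y-1-\ln y. \tag{A1}
$$

Also $(R/u)\ln(1/\rho)\le3$ and $J(\rho)\le\ln(1+R)+3\le\ln\ell-1$.

### A.2 Reduction to words

The symbol $\mathsf g$ identifies the state $G$. The strings between successive symbols $\mathsf g$ are therefore independent, identically distributed *words* in $\mathsf b,\mathsf x$, possibly empty. Let $P$ be their law, and let $[w]$ be the event that a word begins with $w$.

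For a two-state HMM, let $Q_\eta$ be the law of the next word when the next emitting state is 2 with probability $\eta$. Infinite words are allowed. Put

$$
\Phi(\eta)=\sum_w\phi(P(w),Q_\eta(w)),\qquad\phi(y,y')=y\ln\frac y{y'}-y+y'.
$$

The function $\phi$ is nonnegative and subadditive, and satisfies

$$
y'/2-y\le\phi(y,y')\le(y-y')^2/y' .
$$

In particular, for every event $E$,

$$
\begin{aligned}
Q_\eta(E)&\le2P(E)+2\Phi(\eta),\\
P(E)\ln\frac{P(E)}{Q_\eta(E)}&\le P(E)+\Phi(\eta).
\end{aligned}\tag{A2}
$$

Start the HMM from the uniform distribution. Let $\eta_i$ be its predicted probability of state 2 at the start of word $i$, given the earlier words. For $i\ge2$, this lies between $\tilde T_{12}$ and $\tilde T_{22}$. The chain rule gives the relative entropy per word,

$$
D=\lim_{n\to\infty}\frac1n\sum_{i=1}^n\mathbb E\,\Phi(\eta_i). \tag{A3}
$$

The limit (1) also holds almost surely (Appendix C.1). Evaluating it at the ends of words gives $\mathcal L=-\mathbb P(s_0=\mathsf g)\,[H(P)+D]$, where $H(P)<\infty$ is the entropy of a word. Maximizing $\mathcal L$ is thus equivalent to minimizing $D$.

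We will repeatedly use the following estimate.

**Run lemma.** *Weight a path in $\{1,2\}^j$, preceded by state 1, by a product of step factors. Suppose these are at most $s$ for steps into 1, at most $e$ for $1\to2$, and at most $r$ for $2\to2$. If $2s\le r$ and $2je\le r$, the nonconstant paths have total weight at most $14\,s\,e\,r^{j-2}$.*

*Proof.* Put $z=s/r$. A path with $n$ ones and $k$ blocks of twos has weight at most $r^jz^n(e/r)^k$. For $k=1$, summing over the two outer blocks of ones gives at most

$$
er^{j-1}[(1-z)^{-2}-1]\le6zer^{j-1}.
$$

For $k\ge2$, sum over the lengths of all blocks of ones and of the first $k-1$ blocks of twos. This gives at most $4er^{j-1}(2zje/r)^{k-1}$. The sum over $k\ge2$ is at most $8zer^{j-1}$. ∎

Applied to the states $G,B$, the lemma gives

$$
P[\mathsf b^j]=(\theta\mathcal P_{GG})^j+(1+O(\theta))\,p\lambda^{j-1-\ell},
\qquad1\le j\le\ell+3. \tag{A4}
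$$

### A.3 A model with small relative entropy

Put $\eta=p\rho^{-\ell}\le\epsilon$ and $\xi=\rho^\ell/\ell^2$, so that $\eta\xi=p/\ell^2$. Consider the HMM with $\tilde T_{12}=\eta$, $\tilde T_{22}=\rho$, and outputs, in the order $\mathsf g,\mathsf b,\mathsf x$,

$$
\boldsymbol\chi_1=\big((1-a)(1-\theta),\ (1-a)\theta,\ a\big),\qquad
\boldsymbol\chi_2=(0,\ 1-\xi,\ \xi).
$$

Only state 1 emits $\mathsf g$, so $D=\Phi(\eta)$. Write $Q=Q_\eta$. We split the pairs (hidden path, word) of both processes into four classes. By subadditivity, their contributions may be bounded separately.

**Class I: the words $\mathsf b^j$ with $0\le j\le\ell$, and the word $\mathsf x$.** By the run lemma, both $P(\mathsf b^j)$ and $Q(\mathsf b^j)$ equal

$$
(1-\theta)\theta^j(1+O(\ell\epsilon))+O(3^{\ell-j}p),
$$

and $Q(\mathsf b^j)\ge\theta^j/2$. These words contribute $O(\ell^2\epsilon^2+p^2\theta^{-\ell})=o(p)$. Furthermore,

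$$
P(\mathsf x)=a(1-\theta)(1+O(\gamma)),\qquad
Q(\mathsf x)=a(1-\theta)(1+O(\epsilon))+O(\eta\xi).
$$

This word contributes $O(a\gamma^2+\eta\xi)=o(p)$.

**Class II: words $\mathsf b^j$ with $j>\ell$, emitted entirely by $B$, respectively by state 2.** Both measures have total mass $p(1+O(1/\ell))$. They are geometric in $j$, with ratios $\lambda+u\beta$ and $\rho(1-\xi)$. Since $\xi\le\ell^{-2}$ and $u,v\ge1/\ell$, they contribute $p(K(\rho)+o(1))$.

**Class III: words $\mathsf x^k$ with $k\ge2$, emitted entirely by $X$, respectively by state 2.** The true weights satisfy

$$
\sum_{k\ge2}(k-1)P(\mathsf x^k)=q(1+O(\gamma)),
$$

so each is at most $p$. The model weights sum to at most $\eta\xi$, and each is at least $(pv/2\ell^2)(\xi\rho)^{k-1}$. The contribution is therefore at most

$$
q(1+O(\gamma))\left[\ell\ln\frac1\rho+C\ln\ell\right]+\eta\xi
=p\left[\frac Ru\ln\frac1\rho+o(1)\right].
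$$

**Class IV: all remaining pairs.** For the true process, one of the following occurs:

1. The word begins with $\mathsf b^{\ell+1}$, but its path does not begin with $B^{\ell+1}$. The probability is at most $\theta^{\ell+1}+O(\theta p)$.
2. The path begins with more than $\ell$ steps in $B$, and the first symbol after leaving $B$ is not $\mathsf g$. The probability is $O(\theta p)$.
3. The word begins with $\mathsf b^j\mathsf x$ for some $1\le j\le\ell$, or with $\mathsf x^k\mathsf b$ for some $k\ge1$. The probability is $O(a\theta)$.

Each bound is $O(p\theta^{1/3})$. Each event is decided at a stopping time of conditional mean $O(\ell)$, after which the expected wait for $\mathsf g$ is at most $2\ell$. Thus the true weights in this class satisfy

$$
\sum_w(|w|+1)P^{\rm IV}(w)=O(\ell p\theta^{1/3}).
$$

The model spends on average at most $2\eta/v$ steps per word in state 2. The probability that this state emits an $\mathsf x$ is therefore at most $2\eta\xi/v=o(p)$. Outside that event, the same enumeration applies, with the additional words $\mathsf x^k$, $k\ge2$, of total weight at most $a^2$. Hence $\sum_wQ^{\rm IV}(w)=o(p)$.

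For every word outside Class I, the path that stays in state 1 gives

$$
Q^{\rm IV}(w)\ge(a/2)^{|w|+1}\ge\theta^{2\ell(|w|+1)}.
$$

Class IV thus contributes $O(\ell^2p\theta^{1/3}\ln(1/\theta))+o(p)=o(p)$.

Adding the four classes, every optimal model satisfies

$$
D\le p(J(\rho)+o(1))\le p\ln\ell. \tag{A5}
$$

### A.4 Structure of an optimal model

Now fix any optimal model. Call $\eta$ *good* if it lies between $\tilde T_{12}$ and $\tilde T_{22}$ and $\Phi(\eta)\le4p\ln\ell$. By (A3) and (A5), the expected fraction of good $\eta_i$ is asymptotically at least $3/4$.

Fix a good $\eta$ and write $Q=Q_\eta$. Equations (A2) and (A4) imply

$$
Q[\mathsf b]\le3\theta,\qquad Q[\mathsf b^\ell]\le3\theta^\ell,\qquad
Q[\mathsf b^{\ell+1}]\asymp Q[\mathsf b^{\ell+3}]\asymp p .
$$

The last relation shows that, starting from one of the hidden states, the probability of emitting $\mathsf{bb}$ is $\succeq1$. Label that state 2. Then $\chi_{2\mathsf b}\succeq1$, and the first relation gives $\eta\preceq\theta$ and $\chi_{1\mathsf b}\le4\theta$. In particular, the labeling is the same for all good $\eta$.

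The probability of $\mathsf{bb}$ from state 2 is $\chi_{2\mathsf b}(\tilde T_{21}\chi_{1\mathsf b}+\tilde T_{22}\chi_{2\mathsf b})$. It follows that

$$
r:=\tilde T_{22}\chi_{2\mathsf b}\succeq1.
$$

Hence $\tilde T_{22}>\eta$, and so $\tilde T_{12}\le\eta$.

Apply the run lemma to $[\mathsf b^{\ell+1}]$, with $s=4\theta$ and $e=\eta\chi_{2\mathsf b}$. The path $2^{\ell+1}$ has weight $er^\ell$. The nonconstant paths have at most $56\theta/r$ times this weight. The path $1^{\ell+1}$ has weight at most $4\theta Q[\mathsf b^\ell]\le12p\theta^{1/3}$. Thus $2^{\ell+1}$ carries a fraction $1-o(\delta)$ of the total, and

$$
\eta\asymp pr^{-\ell}. \tag{A6}
$$

Let $y_j$ be the odds of state 1 against state 2 at the $j$th letter, given $[\mathsf b^j]$. We have $y_{\ell+1}\le\delta$ and $y_{j+1}\le4\theta(1+y_j)/r$. By induction, for all $j>\ell$,

$$
y_j\le\delta,\qquad
\left|Q\big([\mathsf b^{j+1}]\mid[\mathsf b^j]\big)-r\right|\le2\delta. \tag{A7}
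$$

The same argument applies to the true process, with $\lambda$ in place of $r$.

### A.5 Lower bound on the relative entropy

We keep a good $\eta$ and consider two disjoint sets of words.

**Long runs.** On $E=[\mathsf b^{\ell+1}]$, let $I$ be the number of further letters in the initial run of $\mathsf b$. By (A4) and (A7),

$$
P(E)=p(1+O(\delta)),\qquad\mathbb E_P(I\mid E)=\lambda/u+O(\ell^2\delta),
$$

$$
Q(I=i\mid E)\le(r+2\delta)^i(1-r+2\delta).
$$

The words in $E$ contribute at least $P(E)$ times the relative entropy between the two conditional laws of $I$. The true conditional law has nonnegative relative entropy with respect to the geometric law $u\lambda^i$. The former relative entropy is therefore at least

$$
\mathbb E_P\!\left[\ln\frac{u\lambda^I}{Q(I\mid E)}\,\Big|\,E\right]
\ge\ln\frac{u}{1-r+2\delta}+\frac\lambda u\ln\frac\lambda r-o(1).
$$

Since $\eta$ is good, it is also at most $5\ln\ell$. The second term on the right is at least $-1$, so $1-r\succeq1$ and the $2\delta$ may be dropped. The words in $E$ thus contribute at least $p(K(r)-o(1))$.

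**Pairs.** Write $\xi=\chi_{2\mathsf x}$. From $P[\mathsf x]=a$ and (A2) we obtain $Q[\mathsf x]=O(\epsilon)$, and hence $\chi_{1\mathsf x}=O(\epsilon)$.

Next, $P[\mathsf{xb}]=O(a\theta)=o(p)$, while $Q[\mathsf{xb}]\ge\eta\xi r$. Equations (A2) and (A6) give

$$
\eta\xi\preceq p,\qquad\xi\preceq r^\ell. \tag{A8}
$$

Summing over the hidden states of the first two letters,

$$
Q[\mathsf{xx}]\le O(\epsilon^2)+O(\epsilon\eta\xi)+\eta\xi^2\preceq pr^\ell .
$$

Here we used $r^\ell\ge\ell^{-C\ell}\ge\theta^{\ell/3}$.

On the other hand, $P[\mathsf{xx}]=q(1+O(\gamma))\succeq p$. The words in $[\mathsf{xx}]$ consequently contribute at least

$$
P[\mathsf{xx}]\left(\ell\ln\frac1r-C\ln\ell\right)
=p\left[(1+O(\gamma))\frac Ru\ln\frac1r-o(1)\right].
$$

This is at most $4p\ln\ell$ and $\gamma\le1/\ell$, so the factor $1+O(\gamma)$ can be absorbed into the $o(1)$.

**Combination.** We have shown that

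$$
\Phi(\eta)\ge p(J(r)-o(1)) \tag{A9}
$$

for all good $\eta$, with a uniform error term. A good value exists, so the right side is at most $4p\ln\ell$. Therefore (A9) also holds for all other $\eta$ between $\tilde T_{12}$ and $\tilde T_{22}$.

Equations (A3) and (A5) now yield $J(r)\le J(\rho)+o(1)$. By (A1),

$$
1-r=(1+o(1))v. \tag{A10}
$$

### A.6 Recovering the hidden transition matrix

Put $\omega=\tilde T_{22}\chi_{2\mathsf g}$, so that

$$
1-r=\tilde T_{21}+\omega+\tilde T_{22}\xi .
$$

By (A8), (A10) and (H3), $\xi=o(v)$. We next show that $\omega=o(v)$.

Suppose that $\eta_i$ is good and word $i$ is $\mathsf b^j$ for some $j>\ell$. Word $i$ is independent of $\eta_i$, so the asymptotic frequency of this event is at least $p/2$.

After these $j$ letters, (A7) shows that the model emits $\mathsf g$ with probability at most $2v$. It emits $\mathsf g$ from state 2 with probability at least $\omega/2$. The posterior probability of state 2 at the closing $\mathsf g$ is thus at least $\omega/(4v)$. Since $r\ge1/4$, the next word satisfies $Q_{\eta_{i+1}}[\mathsf b]\ge\omega/(16v)$. By (A2),

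$$
\Phi(\eta_{i+1})\ge\frac{\omega}{32v}-2\theta .
$$

Use this bound on the stated event and (A9) elsewhere. As $pJ(r)=o(1)$, we obtain

$$
D\ge p(J(r)-o(1))+\frac p2\left(\frac\omega{32v}-o(1)\right).
$$

Comparison with (A5) gives $\omega=o(v)$. Hence $\tilde T_{21}=(1+o(1))v$ and $\chi_{2\mathsf b}\to1$. We already know that $\chi_{1\mathsf g}\to1$ and $\tilde T_{12}\preceq\theta$.

It remains to bound $\tilde T_{12}$ from below. If word $i$ is empty and $\eta_i\le1/2$, then

$$
\eta_{i+1}\le\tilde T_{12}+\frac{\eta_i\chi_{2\mathsf g}}{(1-\eta_i)\chi_{1\mathsf g}}
\le\tilde T_{12}+\frac{\eta_i}2 .
$$

A string of $\ell$ empty words has probability $1-o(1)$, and at least three quarters of the predictions are asymptotically good. There is therefore an outcome in which $\eta_i$ and $\eta_{i+\ell}$ are both good and the intervening words are empty. For it,

$$
\eta_{i+\ell}\le2\tilde T_{12}+2^{-\ell}\eta_i .
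$$

Together with (A6) and $\tilde T_{12}\le\eta_i$, this gives $\tilde T_{12}\asymp pr^{-\ell}$. Thus

$$
\ln\tilde\pi_2=\ln p+\ell\ln(1/r)+O(\ln\ell),
$$

and (A10) and (H3) complete the proof of the Proposition. ∎

### A.7 Proofs of Theorems 1 and 3

For the parameters of Theorem 1, $\gamma=\lambda^\ell$. Hence $u\ell q/p$ equals the prescribed $R$. In the stated lag window,

$$
e^{-\ell}\le\gamma\le e^{-\ln^2\ell},\qquad
u\ge\frac{\ln^2\ell}{2\ell},\qquad
\theta^{1/6}\le u\lambda^\ell\le1 .
$$

Thus (H1)–(H3) hold along every sequence of lags in the window. Since $1-\tilde\lambda_2=\tilde T_{12}+\tilde T_{21}$, this proves (4) uniformly.

If $\tau/t_2\to0$, then $v=(1+o(1))\tau/[(1+R)t_2]$. The first part of (5) follows directly. The second follows from the Proposition and $\ln(\beta/p)=\tau/t_3+O(\ln\ell)$. ∎

For Theorem 3, choose

$$
\lambda=e^{-1},\quad\gamma=\frac1\ell,\quad
\ln\frac1\theta=(\ln\ell)^{5/4},\quad
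p=\theta^{\ell+1/2},\quad
1+R=\frac{\ell}{(\ln\ell)^{5/4}} .
$$

These values determine $\alpha$ and $\beta$, and they satisfy (H1)–(H3). The Proposition gives $\sigma\to1$ and

$$
F=(1+o(1))\,\ell(\ln\ell)^{5/4},\qquad
\tilde t_2=(1+o(1))\frac{\tau}{v}=(1+o(1))\frac{\tau F}{u\,(\ln F)^{5/2}} .
$$

This proves the inequality. The assertion about counting models is shown in Appendix C.2. ∎

## Appendix B: Proof that a slow counting model implies slow true dynamics

We find $k$ long-lived groups of hidden states and convert them into $k$ slowly varying functions on phase space. The first step is an elementary higher-order Cheeger estimate with constants depending on $N$ (compare [15]). The second uses the entropy cost of atypical occupation, an idea of Donsker and Varadhan [14].

### B.1 Long-lived groups of hidden states

Put $\varepsilon=1-\tilde\lambda_k>0$ and $C_{ij}=\tilde\pi_i\tilde T_{ij}$, which is symmetric by (2). Order the states by population, breaking ties arbitrarily.

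Let $U_i$ be the component of $i$ in the graph whose edges satisfy $C_{jj'}\ge N^2\varepsilon\tilde\pi_i$. Call $i$ a *root* if it is the highest state in $U_i$.

Distinct roots have disjoint components. Otherwise, the component of the lower root would contain the higher root. By induction along the ordering, every state $i$ is joined to a root by a path with at most $N-1$ edges, each of weight at least $N^2\varepsilon\tilde\pi_i$.

If $g$ vanishes on all roots, Cauchy–Schwarz along these paths gives

$$
\sum_i\tilde\pi_ig_i^2\le\frac{N(N-1)}{N^2\varepsilon}\sum_{j<j'}C_{jj'}(g_j-g_{j'})^2 .
$$

No nonzero such $g$ can lie in the span of the first $k$ eigenvectors of $\tilde{\mathbf T}$. There are therefore at least $k$ roots.

At most $N^2/4$ pairs cross the boundary of a component. By stationarity, symmetrization in (2) does not change the total flux across that boundary. We obtain disjoint sets, relabeled $U_1,\dots,U_k$, with

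$$
\mathbb P(h_0\in U_i)\ge e^{-F},\qquad
\mathbb P(h_1\notin U_i\mid h_0\in U_i)\le\frac1L,\qquad
L=\frac4{N^4\varepsilon}. \tag{B1}
$$

### B.2 A slowly varying density for each group

Write $\mathcal E(g)=\langle g,(1-\mathcal P)g\rangle_\mu=\frac12\mathbb E[(g(z_1)-g(z_0))^2]$. Put $n=\lceil\sigma L/4\rceil$.

Fix one of the sets $U$, and let $\mathbb Q$ be the law of $(z_0,\dots,z_n)$ given $h_0\in U$. Its density relative to the equilibrium path law is at most $e^F$, so its relative entropy is at most $F$. Let $f_t$ and $w_t$ be the densities under $\mathbb Q$ of $z_t$ and $(z_t,z_{t+1})$, relative to their equilibrium laws.

Apply the entropy chain rule and convexity, once forward and once backward in time. This gives

$$
\sum_{t=0}^{n-1}\mathbb E_{\mathbb Q}\ln\frac{w_t(z_t,z_{t+1})}{f_t(z_t)}\le F,\qquad
\sum_{t=0}^{n-1}\mathbb E_{\mathbb Q}\ln\frac{w_t(z_t,z_{t+1})}{f_{t+1}(z_{t+1})}\le F .
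$$

For some $t<n$, the average of the two summands is at most $F/n$. Jensen's inequality then yields

$$
\langle\sqrt{f_t},\mathcal P\sqrt{f_{t+1}}\rangle_\mu\ge e^{-F/n}.
$$

As $\mathcal P$ is a positive semidefinite contraction, Cauchy–Schwarz gives $\langle\sqrt{f_t},\mathcal P\sqrt{f_t}\rangle_\mu\ge e^{-2F/n}$. Hence

$$
\mathcal E(\sqrt{f_t})\le2F/n. \tag{B2}
$$

By stationarity and (B1), $\mathbb P(h_t\notin U\mid h_0\in U)\le t/L$. The cluster distribution of $f_t\mu$ is therefore within $\ell_1$-distance $2t/L\le\sigma/2$ of

$$
\boldsymbol\chi_U=\sum_{j\in U}\frac{\tilde\pi_j}{\tilde\pi(U)}\boldsymbol\chi_j .
$$

### B.3 Applying the min-max principle

Let $f^{(i)}$ be the density just constructed for $U_i$. Because the sets are disjoint, $\|\sum_ic_i\boldsymbol\chi_{U_i}\|_1\ge\sigma\|c\|_1$. Consequently,

$$
\Big\|\sum_ic_if^{(i)}\Big\|_{L^1(\mu)}\ge\frac\sigma2\|c\|_1 .
$$

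Define

$$
g_c=\frac{\sum_ic_if^{(i)}}{\sqrt{\sum_if^{(i)}}},
$$

with value zero where the denominator vanishes. Cauchy–Schwarz gives $\|g_c\|_\mu^2\ge\sigma^2\|c\|_1^2/(4k)$. In particular, these functions form a $k$-dimensional space.

The map $y\mapsto\sum_ic_iy_i^2/|y|$ has squared gradient

$$
4\sum_ic_i^2\frac{y_i^2}{|y|^2}-3\Big(\sum_ic_i\frac{y_i^2}{|y|^2}\Big)^2\le4\|c\|_1^2 .
$$

Apply this Lipschitz bound with $y_i=\sqrt{f^{(i)}}$. Equation (B2) gives $\mathcal E(g_c)\le8kF\|c\|_1^2/n$. By the min-max principle,

$$
1-\lambda_k\le\frac{32k^2F}{n\sigma^2}\le\frac{32k^2N^4F}{\sigma^3}\,(1-\tilde\lambda_k).
$$

Finally, $k\le N$, $\tilde t_k\le\tau/(1-\tilde\lambda_k)$ and $\tau/(1-\lambda_k)\le t_k+\tau$ give (7). ∎

## Appendix C: Limits of estimation algorithms

### C.1 Likelihood maximization

The following argument is standard; compare [8,9]. The norm in (1) is the likelihood maximized over the initial hidden state. It is submultiplicative and at most one. By Kingman's subadditive ergodic theorem [11], the normalized log-likelihood converges almost surely to $\mathcal L$, and $\mathcal L$ is the infimum over $n$ in (1). Hence $\mathcal L$ is upper semicontinuous on the compact parameter set and attains its maximum.

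Every nonmaximizer has a neighborhood $V$ and a block length $n$ such that

$$
\frac1n\mathbb E\sup_V\ln\|\mathbf M_{s_1}\cdots\mathbf M_{s_n}\|<\max\mathcal L .
$$

Cut the trajectory into blocks of length $n$. These are ergodic, since the chain is ergodic and $\mathcal P$ is positive semidefinite. The ergodic theorem then excludes estimates in $V$ for all sufficiently long trajectories. A countable cover shows that, almost surely, every limit point is a maximizer.

The same holds with the stationary initial distribution used in Ref. [1], provided that some maximizer is irreducible. By the Proposition, this is the case in Theorems 1 and 3.

### C.2 Baum–Welch updates

An expectation step assigns a probability distribution on hidden paths to the observed trajectory. Average the resulting joint law over time shifts. As the trajectory length grows, every subsequence has a further subsequence converging to a stationary law of $(s_t,h_t)$. Almost surely, its $s$-marginal is the true one. Drawing $\{z_t\}$ from its conditional law given $\{s_t\}$ produces a jointly stationary process.

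The normalized transition counts converge to $Z_{ij}=\mathbb P(h_0=i,h_1=j)$. The output counts converge to $\mathbb P(h_0=i,s_0=y)$. Bounded prior counts do not affect these limits.

The reversible maximization step maximizes the count log-likelihood over reversible matrices. By upper semicontinuity, any limit $\tilde{\mathbf T}$ maximizes $\sum_{ij}Z_{ij}\ln\tilde T_{ij}$ over their closure.

The matrix $Z$ has equal row and column sums, so it is a nonnegative combination of cycles. Under detailed balance, a cycle and its reversal have equal products of transition probabilities. We may thus replace $Z$ by $(Z+Z^\top)/2$ in the objective. On occupied states, the maximizer is this symmetric matrix with its rows normalized. If $\tilde{\mathbf T}$ is irreducible, all states are occupied, and (2) follows.

For two hidden states, detailed balance imposes no restriction. One Baum–Welch update applied to a finite-sample likelihood maximizer, with free initial distribution, gives another maximizer. Any limit point of these updated estimates is a maximum-likelihood HMM by C.1. In the systems of Theorem 3 it is irreducible by the Proposition, and is therefore a counting model. ∎
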